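# Understanding and Simplifying Endpoint Consistency in Noise-Interpolated Score Distillation

Claude

*Autonomous unpublished manuscript*

Noise-interpolated score distillation trains a language generator on queries that reuse the generator's own input noise. Its main theoretical guarantee, due to Jiang et al. (2026), is that a vanishing weighted query KL forces the generated endpoint law to converge to the data law. The original proof passes to subsequential limits of joint laws and continues a characteristic function into the complex plane. We give a three-step elementary proof under the same hypotheses. Adding a suitable amount of independent noise places a positive-measure set of queries on one random line through the endpoint. Along that line, the error in any moment is a polynomial in one real variable, whose constant term is the endpoint error. The argument needs no subsequences, Fourier transforms, or complex analysis. It also bounds each moment error directly by the loss, which yields convergence rates.

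## 1. Introduction

Continuous diffusion language models (CDLMs) produce text by repeatedly denoising real-valued token representations. Score distillation replaces this iteration with a fast generator, trained so that its noised outputs have the same law as noised data (Luo et al., 2023; Yin et al., 2024). When the added noise is independent of the output, this objective is easy to justify, because Gaussian convolution is injective.

The NIPSD method of Jiang et al. (2026) gives up that independence. Part of its perturbation is the noise from which the sample was generated, so its query law need not be a convolution of the endpoint law. Their Proposition 2 shows that the objective still identifies the endpoint, provided that the relative weight of the reused noise varies over an interval. Their guarantees for the capped training schedule and its decoded text rest on this result. The only earlier proof known to us is theirs, which combines tightness, two subsequence extractions, Fourier deconvolution, and the identity theorem for entire functions.

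We replace this machinery with the fact that a nonzero polynomial has finitely many roots. Polynomial moment arguments are classical in the study of Cramér–Wold theorems, and Appendix A credits each ingredient. The step that makes them apply here is to add noise until the queries become collinear.

This paper contributes the following:

- An explanation of why coupled queries require several query levels, and how polynomial extrapolation uses them (Section 3).
- A complete elementary proof of endpoint identification at its original strength (Section 4).
- The decoded-token guarantee and convergence rates, as consequences that the main proof does not use (Appendices B and C).

## 2. Preliminaries

**Endpoints** Let $C$ be the convex hull of a codebook $e_1,\dots,e_V\in\mathbb R^d$. We view length-$L$ sequences as vectors in $\mathbb R^{Ld}$ and choose $R$ so that $\|m\|\le R$ on $C^L$. Let $X\in C^L$ be an embedded data sequence with law $P_{\rm data}$, and let $U,\xi$ be standard Gaussian vectors, with $X,U,\xi$ independent. An *endpoint* is a random vector $M=M(U)\in C^L$, given by the same measurable map at every query level.

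**Coupled queries** Fix measurable schedules $\alpha_r,\sigma_r>0$ and $0\le\kappa(r)<1$. At level $r$, the student and reference laws are

$$
Q_{M,r}=\mathrm{Law}\Big(\alpha_rM+\sigma_r\big\{\kappa(r)U+\sqrt{1-\kappa(r)^2}\,\xi\big\}\Big),
\qquad
P_r=\mathrm{Law}(\alpha_rX+\sigma_r\xi).
$$

For a fixed sampling distribution $\nu$ and fixed measurable weights $\lambda\ge0$, the loss is

$$
\mathcal L(M)=\int\lambda(r)\,D_{\rm KL}(Q_{M,r}\|P_r)\,d\nu(r). \tag{1}
$$

Put $b(r)=\sigma_r\kappa(r)/\alpha_r\ge0$ and $s(r)=\sigma_r\sqrt{1-\kappa(r)^2}/\alpha_r>0$. The vector in braces is standard Gaussian and independent of $X$. After division by $\alpha_r$, the student and reference queries therefore have the laws of

$$
M+b(r)U+s(r)\xi
\qquad\text{and}\qquad
X+b(r)U+s(r)\xi. \tag{2}
$$

**Standard facts** The main proof uses three textbook facts.

1. *Data processing.* Applying the same Markov kernel to two laws does not increase their KL divergence.
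2. *Hellinger bound.* Positive densities satisfy $\int(\sqrt q-\sqrt p)^2\le D_{\rm KL}(q\|p)$. To see this, integrate $\log(q/p)\ge2(1-\sqrt{p/q})$ against $q$.
3. *Moments on a compact set.* For laws on a fixed compact subset of Euclidean space, convergence of all polynomial expectations implies convergence in the Wasserstein distance $W_1$. Indeed, the Weierstrass approximation theorem gives weak convergence, which $W_1$ metrizes on a compact set (Villani, 2009, Theorem 6.9).

## 3. Understanding the Differences between Independent and Coupled Queries

Two short calculations motivate the proof. Neither is needed for its validity.

### 3.1. A single coupling scale can conceal endpoint error

Let $X$ be uniform on $\{-1,1\}$ and fix $b>0$. Write $F$ and $\Phi$ for the distribution functions of $X+bU$ and $U$, and set

$$
M(u)=F^{-1}(\Phi(u))-bu.
$$

Since $bU-1\le X+bU\le bU+1$, comparing quantiles gives $M(u)\in[-1,1]$. By construction, $M(U)+bU$ has the law of $X+bU$, so the query KL is zero whenever $b(r)=b$. However, $M$ is continuous. Its law has connected support and therefore differs from that of $X$.

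> **Finding 1: One positive value of $b$ need not identify the endpoint.** Dependence between the endpoint and its input noise can exactly offset an error in the endpoint law.

### 3.2. Varying the scale exposes the error

The second moments of the two vectors in Eq. (2) differ by

$$
\big(\mathbb E\|M\|^2-\mathbb E\|X\|^2\big)+2b(r)\,\mathbb E\langle M,U\rangle .
$$

This is affine in $b(r)$. The dependence on $U$ enters through the slope, while the endpoint error is the intercept. Two values of $b$ determine both.

Higher moments also involve $s(r)$, which can be an arbitrary positive function. If $s(r)=Kb(r)$ for a constant $K$, however, the student query is simply $M+b(r)(U+K\xi)$. Wherever $s(r)\le Kb(r)$, we can arrange this equality by adding noise.

> **Finding 2: Added noise makes the queries collinear.** On the resulting line, every moment error is a polynomial in $b$, and its value at zero is the endpoint error.

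## 4. Methodology

### 4.1. Identifying the endpoint by polynomial extrapolation

The final assertion below is Proposition 2 of Jiang et al. (2026), with its hypotheses unchanged.

**Proposition 1** (Moment control and endpoint identification)**.** *Let $I$ be a nondegenerate interval on which $\nu$ has an almost everywhere positive density, $\lambda$ is almost everywhere positive and finite, and $b$ is continuous and strictly monotone. For every polynomial $f$ on $\mathbb R^{Ld}$, there is a constant $c_f<\infty$ such that all endpoints $M$ satisfy*

$$
\big(\mathbb Ef(M)-\mathbb Ef(X)\big)^2\le c_f\,\mathcal L(M). \tag{3}
$$

*In particular, $\mathcal L(M_n)\to0$ implies $W_1(\mathrm{Law}(M_n),P_{\rm data})\to0$.*

*Proof.* **Step 1: Put the queries on a line.** Both $b$ and $\lambda$ are positive almost everywhere on $I$. Hence, for some large $K$, the set

$$
J=\{r\in I:\ s(r)\le Kb(r),\ \ b(r)\le K,\ \ \lambda(r)\ge1/K\}
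$$

has positive Lebesgue measure. Put $G=U+K\xi$. For $r\in J$, add independent centered Gaussian noise, of variance $K^2b(r)^2-s(r)^2$ per coordinate, to both vectors in Eq. (2). The results are distributed as $M+b(r)G$ and $X+b(r)G$. By data processing, their densities $q_r,p_r$ satisfy $D_{\rm KL}(q_r\|p_r)\le D_{\rm KL}(Q_{M,r}\|P_r)$.

**Step 2: Bound the moment error on the line.** The function

$$
\Delta(t)=\mathbb Ef(M+tG)-\mathbb Ef(X+tG)
$$

is a polynomial in $t$ of degree at most $\deg f$. For $r\in J$, Cauchy–Schwarz and the Hellinger bound give

$$
\Delta(b(r))^2
=\Big(\int f\,(q_r-p_r)\Big)^2
\le\int f^2(\sqrt{q_r}+\sqrt{p_r})^2\int(\sqrt{q_r}-\sqrt{p_r})^2
\le B\,D_{\rm KL}(Q_{M,r}\|P_r). \tag{4}
$$

Since $(\sqrt{q_r}+\sqrt{p_r})^2\le2(q_r+p_r)$, we may take $B=4\,\mathbb E\max_{\|y\|\le R+K\|G\|}f(y)^2$. This constant is finite because $G$ is Gaussian.

**Step 3: Extrapolate to zero.** For polynomials $g$ of degree at most $\deg f$, the integral $\int_Jg(b(r))^2\,d\nu(r)$ is a quadratic form in the coefficients of $g$. It is positive definite, because for $g\ne0$ the integrand vanishes at only finitely many $r$. Let $c>0$ be its least eigenvalue. Since $\Delta(0)$ is a coefficient of $\Delta$, Eq. (4) and the bound $\lambda\ge1/K$ on $J$ give

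$$
c\,\Delta(0)^2\le\int_J\Delta(b(r))^2\,d\nu(r)\le BK\,\mathcal L(M).
$$

None of $c,B,K$ depends on $M$, so this is Eq. (3). Thus $\mathcal L(M_n)\to0$ implies convergence of all moments on the compact set $C^L$, and hence convergence in $W_1$. $\square$

### 4.2. Comparison and applicability

Table 1 lists the tools in the two proofs. The original constructs a limiting joint law of the endpoint and the noise, and then identifies its first marginal. The proof above works with one endpoint at a time and takes a limit only in its last sentence.

**Table 1 | Tools used to prove endpoint identification.** Both proofs also use the equivalence of weak and $W_1$ convergence on a compact set.

| Task | Jiang et al. (2026) | Proposition 1 |
|---|---|---|
| Construct a limiting joint law | Tightness and a convergent subsequence | Not needed |
| Obtain convergence at individual levels | A further subsequence with summable losses, and Tonelli's theorem | Not needed |
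| Use the KL bound | Pinsker's inequality and passage to the weak limit | Cauchy–Schwarz and the Hellinger bound |
| Handle the fresh noise | Division of characteristic functions | Data processing |
| Reach $b=0$ | Extension to entire functions and the identity theorem | A positive definite form on polynomials |
| Conclude | Fourier uniqueness and the subsequence criterion | Weierstrass approximation |

**The capped schedule.** The one-step schedule of Jiang et al. (2026), indexed by the log noise-to-signal ratio $r$, has $\sigma_r/\alpha_r=e^{r/2}$ and $\kappa(r)^2=\min\{e^{r_{\min}-r},w_{\max}\}$, where $0<w_{\max}<1$. For $r<r_{\min}-\log w_{\max}$, we have $b(r)=\sqrt{w_{\max}}\,e^{r/2}$. Proposition 1 therefore applies whenever the sampler and the weights cover an interval in this range. The ratio $s/b$ is constant there, so these queries are already collinear.

## 5. Discussion

Endpoint identification reduces to a finite-dimensional problem for each moment. The dependence between an endpoint and its input noise affects only the nonconstant coefficients of a polynomial, and varying the query level isolates the constant one. The proof uses continuity of $b$ nowhere, and it uses monotonicity only to ensure injectivity. It also applies unchanged to any bounded target.

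Like the original result, Proposition 1 concerns the population loss with exact reference marginals. It does not assert that training drives this loss to zero. Its constants can be very large, so the rates in Appendix C describe dependence on the loss and are not practical certificates for long sequences.

## AI use statement

An AI system developed the arguments and wrote this paper. The proofs have not been checked with a proof assistant.

## A. Related Work

### A.1. Consistency of score distillation

Diff-Instruct (Luo et al., 2023) and Distribution Matching Distillation (Yin et al., 2024) compare independently noised laws. Jiang et al. (2026) formulate the coupled identification problem studied here and solve it. The theorem, the scale $b(r)$, and the idea of extending information from observed scales to $b=0$ are theirs. The present paper changes how that extension is carried out and makes it quantitative.

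### A.2. Identification from projections and moments

The study of laws determined by restricted families of projections goes back at least to Rényi (1952), with general criteria due to Bélisle et al. (1997) and Cuesta-Albertos et al. (2007). Step 3 borrows a basic principle of that literature: projected moments are polynomials in the direction. Cholaquidis and Hernández-Banadik (2026) use this principle to prove weak convergence, and Cholaquidis (2026) combines it with a Remez inequality to obtain stability bounds. These results recover an entire joint law. In our problem, the observed directions for $(M,G)$ have the form $(\omega,t\omega)$ and lie in a quadric when $Ld\ge2$, and only the first marginal is sought.

The Cauchy–Schwarz estimate in Step 2 is standard. Nguyen et al. (2026, Lemma 2) use it, together with the inverse heat operator, to prove an analogue of Eq. (3) for finite mixtures with independent Gaussian noise. Their work and that of Wu and Yang (2018) also use interpolating polynomials to pass from moments to Wasserstein distances, as we do in Appendix C. Adding noise and then extrapolating to the noiseless case is the idea behind the SIMEX method for measurement error (Cook and Stefanski, 1994). In Step 1, the added noise serves to equalize the coupling across levels.

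## B. Decoded-Token Consistency

For completeness, we recover Proposition 3 of Jiang et al. (2026) with the same constant. The margin estimate (6) is theirs. A Lipschitz test function replaces their optimal coupling.

Write $x_a=(e_{a_1},\dots,e_{a_L})$ for the embedding of a token sequence $a$, and let $A$ be the data sequence, so that $X=x_A$. Suppose that $M_i=\sum_v\pi_{i,v}e_v$ for probability vectors $\pi_i=\pi_i(U)$. Decode by $\widehat A_i=\arg\max_v\pi_{i,v}$, with a fixed rule for ties. Assume there are unit vectors $h_v$ and a constant $\gamma_E>0$ with

$$
h_v^\top(e_v-e_w)\ge\gamma_E\qquad(w\ne v). \tag{5}
$$

Distinct codewords of equal positive norm, including one-hot codewords, satisfy this condition with $h_v=e_v/\|e_v\|$.

**Proposition 2** (Transfer to argmax decoding)**.** *Under Eq. (5),*

$$
D_{\rm TV}\big(\mathrm{Law}(\widehat A),\mathrm{Law}(A)\big)\le\min\Big\{1,\frac{2}{\gamma_E}W_1(\mathrm{Law}(M),P_{\rm data})\Big\}.
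$$

*Under the hypotheses of Proposition 1, vanishing loss therefore implies convergence of the joint decoded law.*

*Proof.* For each position $i$ and token $v$,

$$
\gamma_E(1-\pi_{i,v})\le h_v^\top(e_v-M_i)\le\|e_v-M_i\|. \tag{6}
$$

Hence $\|M-x_a\|<\gamma_E/2$ forces $\pi_{i,a_i}>1/2$ for all $i$, and so $\widehat A=a$. For a nonempty set $\mathcal A$ of sequences, define

$$
g(m)=\min\Big\{1,\frac2{\gamma_E}\min_{a\in\mathcal A}\|m-x_a\|\Big\}.
$$

This function is $(2/\gamma_E)$-Lipschitz, with $\mathbf 1\{\widehat A\notin\mathcal A\}\le g(M)$ and $g(X)\le\mathbf 1\{A\notin\mathcal A\}$. Thus

$$
\Pr(\widehat A\notin\mathcal A)-\Pr(A\notin\mathcal A)\le\mathbb Eg(M)-\mathbb Eg(X)\le\frac2{\gamma_E}W_1(\mathrm{Law}(M),P_{\rm data}).
$$

Maximizing over $\mathcal A$ proves the claim, since total variation is also at most one. $\square$

## C. Convergence Rates

Because the data law has finite support, finitely many instances of Eq. (3) give a rate. Below, $\lesssim$ hides constants that do not depend on $M$.

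**Proposition 3** (Rates in the query loss)**.** *Under the hypotheses of Proposition 1,*

$$
W_1(\mathrm{Law}(M),P_{\rm data})\lesssim\mathcal L(M)^{1/4}.
$$

*If the codewords have equal norms, the bound also holds with exponent $1/2$. Under Eq. (5), the same bounds hold for the decoded total variation distance.*

*Proof.* Let $S$ be the finite set of all embedded sequences, so that $C^L=\mathrm{conv}(S)$. We may assume $|S|\ge2$. Let $\delta$ be the least distance between distinct points of $S$, and put

$$
\rho(m)=\mathrm{dist}(m,S),\qquad
\ell_x(m)=\prod_{y\in S\setminus\{x\}}\frac{\|m-y\|^2}{\|x-y\|^2}\quad(x\in S).
$$

By Kantorovich–Rubinstein duality, $W_1(\mathrm{Law}(M),P_{\rm data})$ is the supremum of $\mathbb Eg(M)-\mathbb Eg(X)$ over 1-Lipschitz functions $g$ with $g(0)=0$. Any such $g$ satisfies $|g|\le R$ on $S$. The function $g-\sum_xg(x)\ell_x$ therefore has a Lipschitz constant on $C^L$ bounded by some $\Lambda$ independent of $g$. It vanishes on $S$, so its absolute value on $C^L$ is at most $\Lambda\rho$. Applying Eq. (3) to each $\ell_x$ gives

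$$
W_1(\mathrm{Law}(M),P_{\rm data})
\le\Lambda\,\mathbb E\rho(M)+R\sum_{x\in S}\big|\mathbb E\ell_x(M)-\mathbb E\ell_x(X)\big|
\lesssim\mathbb E\rho(M)+\mathcal L(M)^{1/2}. \tag{7}
$$

For a general codebook, every point of $S$ other than a chosen nearest point to $m$ is at distance at least $\delta/2$ from $m$. Consequently,

$$
f(m):=\prod_{x\in S}\|m-x\|^2\ge(\delta/2)^{2|S|-2}\rho(m)^2.
$$

Since $f(X)=0$, Eq. (3) gives $\mathbb E[\rho(M)^2]\lesssim\mathcal L(M)^{1/2}$, and hence $\mathbb E\rho(M)\lesssim\mathcal L(M)^{1/4}$. The first claim follows from Eq. (7) when $\mathcal L(M)\le1$, and from $W_1\le2R$ otherwise.

For an equal-norm codebook, all points of $S$ have a common norm $R_0$. Writing $m\in C^L$ as a convex combination $\sum_xw_xx$, we obtain

$$
f(m):=R_0^2-\|m\|^2
=\frac12\sum_{x,y}w_xw_y\|x-y\|^2
\ge\frac\delta2\sum_{x,y}w_xw_y\|x-y\|
\ge\frac\delta2\sum_xw_x\|x-m\|
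\ge\frac\delta2\rho(m).
$$

Again $f(X)=0$, so Eq. (3) gives $\mathbb E\rho(M)\lesssim\mathcal L(M)^{1/2}$, and Eq. (7) proves the second claim. The decoded bounds follow from Proposition 2. $\square$
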